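# On the Set-Covering Polytope: Inequalities with small coefficients can miss the integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balas and Ng, Sánchez et al., and Saxena described the facets of the set-covering polytope with coefficients in $\{0,1,2\}$ and $\{0,1,2,3\}$. We ask how much of the integrality gap inequalities with small coefficients can reveal. Call an inequality *$K$-small* if each coefficient lies in $\{0,\dots,K\}$ or equals the right hand side, which may be any positive integer. By a theorem of Lehman, a set-covering relaxation that implies all valid 1-small inequalities is integral. We show that this theorem has no dimension-free approximate version.

For every power of two $r\ge2$, every $\varepsilon>0$ and every $K$, there is a matrix with $r$ ones per row whose integrality gap is at least $r-\varepsilon$, although all valid $K$-small inequalities together improve the linear programming bound by a factor of at most $1+\varepsilon$. The proof gives graphs with Hall ratio at most $2+\varepsilon$ and arbitrarily large fractional chromatic number. A second family, with $n$ columns and exponentially many rows, has gap $\Omega((n/K)^{1/4})$, while $K$-small inequalities gain only a factor $O(\log n)$. Conversely, the gap is almost attained on cost vectors with entries in $\{0,\dots,K,\infty\}$ if $K$ is large compared with $n$, or large enough in terms of the maximum column sum.

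*Key words*: Set-covering, facets, integrality gap, ideal matrices, Lehman's theorem, Hall ratio.

# 1 Introduction

For an $m\times n$ matrix $A$ with entries in $\{0,1\}$ and a nonnegative cost vector $c$, consider the set covering problem

$$\min\{cx \mid Ax\ge\mathbf 1,\ x\in\{0,1\}^n\}. \tag{1.1}$$

We write $P_I(A)$ for the convex hull of its solutions and $P(A)$ for its linear programming relaxation.

Much of the polyhedral theory of (1.1) concerns small coefficients. Balas and Ng [1] characterized the facets of $P_I(A)$ with coefficients in $\{0,1,2\}$. Sánchez, Sobrón and Vitoriano [16] and Saxena [17] treated $\{0,1,2,3\}$, and [17] generates all minimal inequalities of this class with the aim of cutting off fractional solutions. Cornuéjols and Sassano [5] studied $0,1$ coefficients with an arbitrary right hand side. Bienstock and Zuckerberg [2] gave polynomial-size relaxations that imply all valid inequalities with bounded coefficients and bounded right hand side.

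Behind this work lies a basic question: *if $P(A)$ is a poor relaxation, must an inequality with small coefficients show it?* Lehman's theorem answers the exact form of the question positively. It states that $P(A)=P_I(A)$ whenever (1.1) and its relaxation have equal values for all $c\in\{0,1,\infty\}^n$ ([11]; see [4, Chapter 4]). We show that the approximate form fails. The two values can agree to within one percent for all such $c$, and indeed for all $c\in\{0,\dots,K,\infty\}^n$, while the integrality gap is arbitrarily large.

The closest earlier work is in graph theory. The *Hall ratio* of a graph is the maximum, over its subgraphs, of the number of vertices divided by the stability number. Dvořák, Ossona de Mendez and Wu [6] found graphs with Hall ratio at most 18 and unbounded fractional chromatic number $\chi_f$. Steiner [19] showed that the largest quotient of these two parameters on $n$ vertices is $(\log n)^{1-o(1)}$. The integrality gap of vertex cover is $2-2/\chi_f$ (Singh [18]). Thus [6] gives gaps approaching 2, with an upper bound of $17/9$ for costs in $\{0,1,\infty\}$. That bound is far from 1, so it does not decide whether Lehman's theorem is stable.

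Our first construction starts from the layered random graphs of Pyber, Rödl and Szemerédi [15], variants of which appear in [6, 9, 19]. We arrange the layers along a graph of large girth and use a parity argument to make every subgraph almost bipartite. Our second construction is a random lift of an instance with two cost levels. That instance is in the spirit of the gap examples for directed Steiner tree [12, 20].

*Section 1.1* fixes notation, and *Section 1.2* states the results.

## 1.1 Definitions and Notations

Matrices have entries in $\{0,1\}$ and no zero rows. The column set of $A$ is $N$, and each row is identified with its support. A *cover* is a set of columns meeting every row. A *fractional cover* is a vector $x\ge0$ with $Ax\ge\mathbf 1$. We write $c(S)=\sum_{j\in S}c_j$.

For $c\in[0,\infty]^N$, let $\tau(A,c)$ and $\tau^*(A,c)$ be the minimum costs of a cover and of a fractional cover, with $\infty\cdot0=0$. We omit $A$ when it is clear. The bounds $x\le\mathbf1$ do not affect $\tau^*$. Either value is infinite exactly when some row consists of columns of infinite cost.

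The *integrality gap* $g(A)$ is the least $g\ge1$ such that $\tau(c)\le g\,\tau^*(c)$ for all $c\in\mathbb R_+^N$. For a positive integer $K$, we define $g_K(A)$ in the same way, with $c$ ranging over

$$\mathcal C_K=\{0,1,\dots,K,\infty\}^N .$$

Replacing $\infty$ by a large number shows that $g_1\le g_2\le\dots\le g$. Lehman's theorem says that $g_1(A)=1$ implies $g(A)=1$. If every row has at most $r$ ones, then $g(A)\le r$, because the columns with $x_j\ge1/r$ form a cover whenever $x$ is a fractional cover.

An inequality $\alpha x\ge\beta$, with $\beta$ a positive integer, is *$K$-small* if $\alpha_j\in\{0,\dots,K\}\cup\{\beta\}$ for every $j$. The inequalities of [1] and [5] are 1-small. Those of [16, 17] are 2-small.

## 1.2 Main Results

*Section 2* shows that all valid $K$-small inequalities together raise the linear programming bound by a factor of at most $g_K(A)$. It also gives upper bounds on $g$ in terms of $g_K$. In particular, the two are close if $K$ is large compared with $n$, or large enough in terms of the maximum column sum.

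*Section 3* constructs graphs whose subgraphs are all almost bipartite for weights between 1 and $K$, but whose stable sets are all negligible for one further weighting (*Theorem 3.1*). It follows that Hall ratio at most $2+\varepsilon$ does not bound $\chi_f$. The constant 2 is best possible.

*Section 4* contains the main result (*Theorem 4.2*). For every power of two $r\ge2$, every $\varepsilon>0$ and every $K\ge2$, some matrix with $r$ ones per row satisfies

$$g_K(A)\le1+\varepsilon\qquad\text{and}\qquad g(A)\ge r-\varepsilon .$$

For fixed $r$ and $\varepsilon$, its size is polynomial in $K$.

*Section 5* allows long rows and exponentially many of them. It gives matrices with $g_K=O(\log n)$ and $g=\Omega((n/K)^{1/4})$ (*Theorem 5.1*). Hence even coefficients up to $n^{1-\delta}$ can miss a polynomial factor of the gap.

# 2 Small Coefficients and the Integrality Gap

We measure inequalities by the factor by which they improve a relaxation, as Goemans [8] does.

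**Lemma 2.1** *If $\alpha x\ge\beta$ is $K$-small and valid for $P_I(A)$, then $\alpha x\ge\beta/g_K(A)$ on $P(A)$. For every $c\in\mathbb R^N_+$, adding all valid $K$-small inequalities to $P(A)$ raises the minimum of $cx$ by a factor of at most $g_K(A)$.*

**Proof:** Obtain $\bar\alpha\in\mathcal C_K$ from $\alpha$ by replacing the entries larger than $K$ by $\infty$. Validity gives $\tau(\bar\alpha)\ge\beta$. If $\tau(\bar\alpha)=\infty$, then all columns of some row have coefficient $\beta$, and this row implies the inequality.

Otherwise, duality gives $y\ge0$ with $\sum_i y_i=\beta/g_K$ and $(yA)_j\le\alpha_j$ whenever $\alpha_j\le K$. For the other columns, $(yA)_j\le\sum_iy_i\le\beta=\alpha_j$. Hence $\alpha x\ge yAx\ge\beta/g_K$ on $P(A)$.

For the second statement, let $x\in P(A)$ and $x'_j=\min\{1,g_Kx_j\}$. It suffices to show that $\alpha x'\ge\beta$. Let $F=\{j\mid x'_j=1\}$ and $\beta'=\beta-\alpha(F)$. We may assume $\beta'>0$. Set the coefficients on $F$ to zero, and lower the right hand side and all remaining coefficients exceeding $K$ to $\beta'$. The result is valid and $K$-small, so $g_Kx$ satisfies it. Therefore $\alpha x'\ge\alpha(F)+\beta'=\beta$. ■

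As an illustration, consider

$$\begin{pmatrix}1&1&0&0\\1&0&1&0\\1&0&0&1\\0&1&1&1\end{pmatrix}.$$

The point $(\frac23,\frac13,\frac13,\frac13)$ violates the valid inequality $x_1+x_2+x_3+x_4\ge2$ by a factor $6/5$. It violates the facet $2x_1+x_2+x_3+x_4\ge3$ by the larger factor $9/7$. The next two propositions limit how much larger coefficients can help.

**Proposition 2.2** *For every matrix with $n$ columns,*

$$g\le4\max\left\{g_K,\ \sqrt{n\,g_K/K}\right\}.$$

*If $K>n$, then also $g\le g_K\cdot K/(K-n)$.*

**Proof:** Take $c\in\mathbb R_+^N$ with $\tau(c)=1$, and let $x$ be an optimal fractional cover, of cost $1/\gamma$. We must bound $\gamma$.

The set $J=\{j\mid c_j>2/\gamma\}$ has $x(J)\le1/2$. Thus $2x$, restricted to $N\setminus J$, is a fractional cover. Put $c'_j=\infty$ on $J$ and $c'_j=\min\{K,\lfloor2nc_j\rfloor\}$ elsewhere. Then $\tau^*(c')\le4n/\gamma$.

Let $\theta=\min\{1,K\gamma/(4n)\}$. Outside $J$ we have $c'_j\ge\theta\lfloor2nc_j\rfloor$, so $\tau(c')\ge\theta(2n-n)$. Hence $\theta\gamma\le4g_K$, which gives the first bound.

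For the second, take $c'_j=\lfloor K\min\{c_j,1\}\rfloor$. Then $\tau(c')\ge K-n$ and $\tau^*(c')\le K/\gamma$. ■

**Proposition 2.3** *For every positive integer $\Delta$ and every $\delta\in(0,1)$ there is $K$ such that $g\le\big((1+\delta)^2+\delta\big)g_K$ for all matrices with at most $\Delta$ ones per column.*

**Proof:** We apply the shifting technique of Hochbaum and Maass [10] to the costs. By continuity, assume $c>0$. Let $x$ be an optimal fractional cover, of cost $z$. For each row $i$, let $j(i)$ be its cheapest column and $p_i=c_{j(i)}$. Since $p_i\le\sum_jA_{ij}c_jx_j$, we have $\sum_ip_i\le\Delta z$.

Let $b=\Delta/\delta$ and $h=\lceil b\rceil$. Column $j$ has *level* $\lfloor\log_bc_j\rfloor$, and row $i$ has the level of $j(i)$. For some residue class modulo $h$, the rows with levels in that class have $\sum p_i\le\delta z$. Mark these levels and buy $j(i)$ for each such row. Divide the levels into *windows* of $h$ consecutive levels, the highest of which is marked.

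Process the windows from the top down, so that all rows above the current window $I$ are already covered. Let $c^I$ be $0$ on the columns already bought and on those below $I$. Let it equal $c$ on the other columns of $I$, and $\infty$ on the rest.

A row $i$ with no column of cost $0$ has an unmarked level in $I$. If it contains a column $j$ of infinite cost, then $p_i\le c_j/b$. For every such pair, add $x_j$ to coordinate $j(i)$. Then set the columns of cost $0$ to 1 and those of infinite cost to 0. This gives a fractional cover. Each row and column belongs to one window, so

$$\sum_I\tau^*(c^I)\le z+\Delta z/b=(1+\delta)z .$$

The positive finite entries of $c^I$ lie within a factor $b^h$ of each other. Scale the smallest to $1/\delta$ and round all of them up. With $K=\lceil b^h/\delta\rceil$, this shows that $\tau(c^I)\le(1+\delta)g_K\tau^*(c^I)$. Buy the positive-cost columns of an optimal cover for $c^I$; they cover the remaining rows of $I$. The total cost is at most $\delta z+(1+\delta)^2g_Kz$. ■

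# 3 Layered Graphs

This section proves the following theorem.

**Theorem 3.1** *For every $\varepsilon\in(0,1)$ there is $C$ such that, for every integer $K\ge2$, some triangle-free graph $G=(V,E)$ with at most $K^C$ vertices satisfies the following:*

1. *For every $W\subseteq V$ and every $c:W\to[1,K]$, there is $X\subseteq W$ such that $c(X)\le\varepsilon\,c(W)$ and $G[W\setminus X]$ is bipartite.*
2. *There is $\mu:V\to\mathbb R_{>0}$ such that $\mu(S)\le\varepsilon\,\mu(V)$ for every stable set $S$.*

A graph that works for one value of $K$ works for all smaller values. Since we may enlarge $C$, it suffices to treat $K$ that is large in terms of $\varepsilon$.

Let $h=\lceil4/\varepsilon\rceil$ and $D=\lceil8/\varepsilon^2\rceil$. Erdős [7] proved that there are graphs of arbitrarily large girth in which every stable set contains an arbitrarily small fraction of the vertices. Fix a graph $\Gamma$ on $\{1,\dots,L\}$ with no cycle of length at most $6h+2$ and no stable set larger than $\varepsilon L/(2D)$. Put

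$$\eta=\frac{\varepsilon}{4L},\qquad R=3+\lceil2/\eta\rceil,\qquad M=K^{R^{L+1}},\qquad n_i=M/K^{R^i}.$$

The set $V$ is the union of disjoint *layers* $V_1,\dots,V_L$ with $|V_i|=n_i$. We have $n_{i+1}\le n_i/2$, $n_L\ge K$ and $|V|\le2n_1\le M$.

For each edge $ij$ of $\Gamma$ with $i<j$, every $v\in V_i$ chooses one neighbour in $V_j$, uniformly and independently. We call $v$ the *lower end* of this edge. Sending each vertex to the index of its layer is a homomorphism from the resulting graph $G$ to $\Gamma$. In particular, $G$ is triangle-free.

**Lemma 3.2** *Let $\mu(v)=1/n_i$ for $v\in V_i$. With probability tending to 1 as $K\to\infty$, every stable set $S$ has $\mu(S)\le\varepsilon\mu(V)$.*

**Proof:** Call $i$ *dense* for a set $S$ if $|S\cap V_i|\ge\varepsilon n_i/2$. Fix $i$ and a set $S\subseteq V_i\cup\dots\cup V_L$ for which $i$ and $D$ of its neighbours $j>i$ in $\Gamma$ are dense. The probability that $S$ is stable is at most

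$$(1-\varepsilon/2)^{D\varepsilon n_i/2}\le e^{-2n_i}.$$

There are at most $4^{n_i}$ such sets, and $\sum_i(4/e^2)^{n_i}\to0$. We may therefore assume that none of them is stable.

Let $S$ now be any stable set, and let $U$ be its set of dense indices. Each $i\in U$ has fewer than $D$ larger neighbours in $U$, so $\Gamma[U]$ is $D$-colourable. Hence $|U|\le\varepsilon L/2$, and $\mu(S)\le|U|+\varepsilon L/2\le\varepsilon L=\varepsilon\mu(V)$. ■

**Lemma 3.3** *With probability tending to 1 as $K\to\infty$, the following holds for all $2\le j\le L$. Every $Y\subseteq V_1\cup\dots\cup V_{j-1}$ with $|Y|\le K^2n_j$ spans at most $(1+\eta)|Y|$ edges.*

**Proof:** Fix $j$ and $s=|Y|\ge1$, and put $\rho=s/n_{j-1}\le K^{2+R^{j-1}-R^j}<1$. The vertices of $Y$ make at most $Ls$ independent choices, each of which lands in $Y$ with probability at most $\rho$. The probability that some set of size $s$ spans too many edges is thus at most

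$$\Big(\frac{eM}{s}\Big)^s2^{Ls}\rho^{(1+\eta)s}=\Big(e\,2^LK^{R^{j-1}}\rho^{\eta}\Big)^s .$$

By the choice of $R$,

$$R^{j-1}+\eta(2+R^{j-1}-R^j)\le R^{j-1}\big(1-\eta(R-3)\big)\le-1 .$$

The probability is therefore at most $(e2^L/K)^s$. The sum over $s$ and $j$ tends to 0. ■

The next lemma is deterministic and allows arbitrary nonnegative weights.

**Lemma 3.4** *Let $H$ be a subgraph of $G$ in which every vertex set $Y$ spans at most $(1+\eta)|Y|$ edges. Let $c\ge0$ be vertex weights with total $w$ on $H$. One can delete vertices of total weight at most $(\eta L+2/h)w$ so that every remaining component has diameter at most $3h$.*

**Proof:** Give each edge the weight of its lower end. The total edge weight is at most $Lw$.

Any $k$ edges touch at least $k/(1+\eta)$ vertices. By the fractional form of Hall's theorem, the edge-vertex incidence graph of $H$ has a fractional matching that uses each edge of $H$ to the extent $1/(1+\eta)$. The bipartite matching polytope is integral. Hence some edge set $F$, carrying at least a $1/(1+\eta)$ fraction of the edge weight, can be matched to distinct endpoints.

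Delete the lower ends of the edges outside $F$, at a cost of at most $\eta Lw$. Each remaining component has no more edges than vertices, and so has at most one cycle. From each cycle longer than $h$, delete a lightest vertex. This costs at most $w/h$.

Give each component a *base*: its cycle if it has one, and any single vertex otherwise. The *depth* of a vertex is its distance from the base. Delete the lightest residue class of depths modulo $h$, again at a cost of at most $w/h$.

Every edge outside the bases joins a vertex to its unique neighbour of smaller depth. In a remaining component, all vertices therefore reach one common vertex, or the base cycle, in fewer than $h$ steps. The base cycle has length at most $h$, so the diameter is at most $3h$. ■

**Proof of Theorem 3.1:** Take $K\ge8/\varepsilon$ large enough that some outcome $G$ satisfies *Lemmas 3.2* and *3.3*. The size bound and statement 2 hold, so it remains to prove statement 1.

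Given $W\neq\emptyset$ and $c$, let $j$ be the largest index with $|W|\le K^2n_j$. It exists because $|V|\le2n_1$. If $j<L$, the layers with index greater than $j$ contain at most $2n_{j+1}<2|W|/K^2$ vertices. Delete their vertices from $W$, at a cost of at most $2|W|/K\le2c(W)/K$.

By *Lemma 3.3*, we may apply *Lemma 3.4* to the graph induced by $W\cap(V_1\cup\dots\cup V_{j-1})$. Let $H'$ be what remains of this graph. The total weight deleted is at most

$$(2/K+\eta L+2/h)\,c(W)\le\varepsilon\,c(W).$$

**Claim 3.5** *The graph induced by $V(H')\cup(W\cap V_j)$ is bipartite.*

**Proof:** In each component of $H'$, choose a root and colour the vertices by the parity of their distance from it. An edge inside a colour class would give an odd closed walk of length at most $6h+1$. Its image in $\Gamma$ would contain an odd cycle of at most that length, which is impossible.

Suppose two vertices $u,v$ of one component have different colours, and both have neighbours in $V_j$. Then there is an odd walk of length at most $6h+2$ from $V_j$ through $u$, the root and $v$, back to $V_j$. Its image in $\Gamma$ is closed, which is again impossible.

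We can thus name the colours in each component so that all vertices with a neighbour in $V_j$ have colour 0. The layer $V_j$ is stable, and we give it colour 1. ■

This proves statement 1. ■

**Corollary 3.6** *The edge-vertex incidence matrix $A$ of the graph in Theorem 3.1 satisfies $g_K(A)\le1+\varepsilon$ and $g(A)\ge2-2\varepsilon$.*

**Proof:** Let $c\in\mathcal C_K$ with $\tau^*(c)$ finite. The vertices of $P(A)$ are half-integral [14], and setting the columns of infinite cost to zero defines a face. So some optimal fractional cover $x$ has entries in $\{0,\frac12,1\}$.

Apply statement 1 to $W=\{v\mid x_v=\frac12,\ c_v>0\}$. Take the vertices with $x_v=1$, the vertices of cost zero, the set $X$, and the cheaper side of $G[W\setminus X]$. They form a cover of cost at most

$$c(\{v\mid x_v=1\})+\tfrac{1+\varepsilon}{2}\,c(W)\le(1+\varepsilon)\tau^*(c).$$

On the other hand, statement 2 gives $\tau(\mu)\ge(1-\varepsilon)\mu(V)$, while $\tau^*(\mu)\le\mu(V)/2$. ■

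**Remark 3.7** The graph $G$ has Hall ratio at most $2/(1-\varepsilon)$ and $\chi_f(G)\ge1/\varepsilon$. A graph with Hall ratio at most 2 has no odd cycle. So the constant 18 of [6] can be replaced by any number greater than 2, and not by 2.

**Remark 3.8** Lovász [13] proved that a graph is perfect if every induced subgraph $H$ satisfies $\alpha(H)\omega(H)\ge|V(H)|$, where $\alpha$ and $\omega$ are the stability and clique numbers. This criterion is also unstable. Every induced subgraph of $G$ satisfies $\alpha(H)\omega(H)\ge(1-\varepsilon)|V(H)|$, yet $\chi_f(G)/\omega(G)\ge1/(2\varepsilon)$.

# 4 Matrices with almost the largest possible gap

We amplify *Corollary 3.6* by the classical operation of substitution. Let $B$ and $A$ have column sets $N_B$ and $N_A$. The matrix $B\circ A$ has column set $N_B\times N_A$. To form one of its rows, choose a row $Z$ of $B$ and a row $Z_u$ of $A$ for each $u\in Z$, and take $\bigcup_{u\in Z}\{u\}\times Z_u$. All such choices are included. We call $\{u\}\times N_A$ the *block* of $u$.

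Small costs on a block can add up to a large cost for $B$. This accounts for the subscript in the next lemma.

**Lemma 4.1** *We have $g(B\circ A)\ge g(B)\,g(A)$ and $g_K(B\circ A)\le g_{K|N_A|}(B)\,g_K(A)$.*

**Proof:** A set covers $B\circ A$ exactly when the blocks in which it covers $A$ form a cover of $B$. Writing $c_u$ for the restriction of $c$ to the block of $u$, we obtain

$$\tau(B\circ A,c)=\tau(B,t),\qquad\text{where }t_u=\tau(A,c_u). \tag{4.1}$$

For product costs $c_{uv}=c'_uc''_v$, this value is $\tau(B,c')\,\tau(A,c'')$. The product of two fractional covers is a fractional cover of $B\circ A$, and its cost is the product of their costs. This proves the first inequality.

Now let $c\in\mathcal C_K$. The entries of $t$ lie in $\{0,\dots,K|N_A|,\infty\}$. Let $x$ be a fractional cover of finite cost, and let $z_u$ be the minimum of $x(\{u\}\times Z')$ over the rows $Z'$ of $A$. Then $z$ is a fractional cover of $B$, and $z_u=0$ whenever $t_u=\infty$.

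The cost of $x$ on the block of $u$ is at least $z_u\tau^*(A,c_u)\ge z_ut_u/g_K(A)$. Hence $cx\ge\tau^*(B,t)/g_K(A)$. Together with (4.1), this proves the second inequality. ■

**Theorem 4.2** *Let $r\ge2$ be a power of two and let $\varepsilon>0$. There is $C$ such that, for every integer $K\ge2$, some matrix $A$ with exactly $r$ ones per row and at most $K^C$ columns satisfies*

$$g_K(A)\le1+\varepsilon\qquad\text{and}\qquad g(A)\ge r-\varepsilon .$$

**Proof:** Write $r=2^d$. Choose $\delta\in(0,1)$ with $(1+\delta)^d\le1+\varepsilon$ and $(2-2\delta)^d\ge r-\varepsilon$. Let $A_1$ be the matrix of *Corollary 3.6* for the parameters $\delta$ and $K$.

Given $A_i$ with $\nu_i$ columns, let $B_i$ be the matrix of *Corollary 3.6* for $\delta$ and $K\nu_i$, and set $A_{i+1}=B_i\circ A_i$. By *Lemma 4.1* and induction, $A_i$ has $2^i$ ones per row, $g_K(A_i)\le(1+\delta)^i$ and $g(A_i)\ge(2-2\delta)^i$.

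Finally, $\nu_1\le K^{C'}$ and $\nu_{i+1}\le(K\nu_i)^{C'}\nu_i$, where $C'$ depends only on $\delta$. So $A=A_d$ has the required size. ■

**Remark 4.3** Since $g\le r$ always holds, these matrices have almost the largest gap that their row size permits. By *Lemma 2.1*, adding all valid $K$-small inequalities leaves a gap of at least $(r-\varepsilon)/(1+\varepsilon)$. This includes every facet in the classes of [1, 5, 16, 17]. The theorem makes no claim about liftings of those facets that create coefficients strictly between $K$ and the right hand side.

# 5 A Polynomial Separation

The fractional chromatic number exceeds the Hall ratio by a factor of at most $O(\log n)$ (see [6, 19]). We now show that no logarithmic bound holds for $g/g_K$.

**Theorem 5.1** *For all integers $K\ge1$ and $q\ge2$, there is a matrix $A$ with $n=4Kq^2+q$ columns and $q$ ones per row such that*

$$g(A)\ge\sqrt q\qquad\text{and}\qquad g_K(A)\le256\log_2n .$$

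Put $p=4Kq$, $\nu=pq$ and $d=\lceil3\log_2\nu\rceil$. The columns are $q$ *colours*, indexed by $\mathbb Z_q$, and $\nu$ *sites*, indexed by $\mathbb Z_q\times\{1,\dots,p\}$. A second copy of $\mathbb Z_q\times\{1,\dots,p\}$ indexes the *terminals*.

For $i,a\in\mathbb Z_q$, let $\sigma_{i,a}$ be a permutation of $\{1,\dots,p\}$. The *neighbour* of the terminal $t=(i,u)$ in colour $a$ is the site

$$\pi_a(t)=(i+a,\ \sigma_{i,a}(u)).$$

Each $\pi_a$ is a bijection from terminals to sites, and each terminal has $q$ distinct neighbours.

For every terminal $t$ and every $I\subseteq\mathbb Z_q$, the matrix $A$ has the row $I\cup\{\pi_a(t)\mid a\notin I\}$. A set of columns meets all rows of $t$ exactly when it contains both $a$ and $\pi_a(t)$ for some $a$. In that case we say that it *serves* $t$. Similarly, $x\ge0$ is a fractional cover exactly when

$$\sum_{a\in\mathbb Z_q}\min\{x_a,\ x_{\pi_a(t)}\}\ge1\qquad\text{for every terminal }t. \tag{5.1}$$

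**Lemma 5.2** *For every choice of the permutations, $g(A)\ge\sqrt q$.*

**Proof:** Let colours cost $p$ and sites cost 1. The vector with all entries $1/q$ is a fractional cover of cost $2p$.

A set of $k$ colours and $\ell$ sites serves at most $k\ell$ terminals. A cover therefore has $k\ell\ge pq$, and its cost is $pk+\ell\ge2\sqrt{pk\ell}\ge2p\sqrt q$. ■

**Lemma 5.3** *The permutations can be chosen so that, for every nonempty set $Y$ of at most $p/4$ sites, fewer than $|Y|$ terminals have $d$ or more neighbours in $Y$.*

**Proof:** Choose them uniformly and independently. Fix a set $Y$ of $s\le p/4$ sites and a set $X$ of $s$ terminals. Let $Y_k$ consist of the sites of $Y$ with first coordinate $k$.

Select $d$ colours for each $t\in X$, and reveal the corresponding neighbours one at a time. Each permutation is queried at most $s\le p/2$ times. For $t=(i,u)$, the conditional probability that $\pi_a(t)\in Y$ is thus at most $2|Y_{i+a}|/p$. These bounds sum over $a$ to $2s/p\le1/2$.

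Summing over the selections, the probability that every $t\in X$ has at least $d$ neighbours in $Y$ is at most $2^{-ds}\le\nu^{-3s}$. There are at most $\nu^{2s}$ pairs $(X,Y)$, and $\sum_{s\ge1}\nu^{-s}<1$. ■

**Proof of Theorem 5.1:** Fix permutations as in *Lemma 5.3*. By *Lemma 5.2*, it remains to bound $g_K$.

Let $c\in\mathcal C_K$, and let $x$ be a fractional cover of finite cost $z$. We may assume that $x_j=1$ whenever $c_j=0$. Put $\lambda=16d$. Call a site $b$ *large* if $\lambda x_b\ge1$, and *small* otherwise. Every small site has cost at least 1.

Let $f_{ta}=\min\{x_a,x_{\pi_a(t)}\}$. Call $t$ *easy* if the colours $a$ with $\pi_a(t)$ large have total $f_{ta}$ at least $1/2$, and *hard* otherwise.

For a hard terminal $t$, consider the colours $a$ with $f_{ta}>0$ and $\pi_a(t)$ small. By (5.1), their total $f_{ta}$ is at least $1/2$. Let $\kappa_t$ be a median of the costs of their sites, weighted by $f_{ta}$. Among these colours, let $I_t^-$ contain those whose site costs at most $\kappa_t$, and $I_t^+$ those whose site costs at least $\kappa_t$. Each of the two sets has total $f_{ta}$ at least $1/4$.

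**Claim 5.4** *There is a set $\Omega$ of columns that contains all large sites, has $c(\Omega)\le2\lambda z$, and satisfies the following:*

1. *$\Omega$ serves every easy terminal.*
2. *For every hard $t$, $\Omega$ contains a colour of $I_t^-$.*
3. *For every hard $t$, the set $Y^t=\Omega\cap\{\pi_a(t)\mid a\in I_t^+\}$ has at least $d$ elements.*

**Proof:** Include each column $j$ independently with probability $\min\{1,\lambda x_j\}$. A set of columns of $x$-weight at least $1/4$ is missed with probability at most $e^{-\lambda/4}\le\nu^{-2}$. This bounds the probability that statement 1 or 2 fails at a given terminal.

The size of $Y^t$ is a sum of independent indicators with mean at least $4d$. By the Chernoff bound, it is below half its mean with probability at most $e^{-d/2}\le\nu^{-2}$.

Some statement therefore fails with probability at most $2/\nu\le1/8$. By Markov's inequality, the cost bound fails with probability at most $1/2$. ■

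We extend $\Omega$ to a cover at an additional cost of at most $c(\Omega)$. There are two cases.

1. $c(\Omega)\ge Kq$. Add all colours of finite cost, which costs at most $Kq$. Every $a\in I_t^+$ has $x_a>0$, and hence finite cost. By statement 3, all hard terminals are now served.

2. $c(\Omega)<Kq=p/4$. Then $\Omega$ contains fewer than $p/4$ small sites. For any nonempty set $X$ of hard terminals, *Lemma 5.3* applies to $Y=\bigcup_{t\in X}Y^t$ and gives $|X|<|Y|$. By Hall's theorem, the sets $Y^t$ have distinct representatives. The representative of $t$ lies in $\Omega$ and costs at least $\kappa_t$, so $\sum_t\kappa_t\le c(\Omega)$. For each hard $t$, take a colour $a\in\Omega\cap I_t^-$ and add the site $\pi_a(t)$. This serves $t$ at a cost of at most $\kappa_t$.

In both cases $\tau(c)\le2c(\Omega)\le64dz\le256z\log_2n$. ■

**Corollary 5.5** *Let $n\ge2$ and $1\le K\le n$. The maximum of $g(A)/g_K(A)$ over matrices with at most $n$ columns is $\Omega\big((n/K)^{1/4}/\log n\big)$ and at most $4(n/K)^{1/2}$.*

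**Proof:** The upper bound follows from *Proposition 2.2*. For the lower bound, apply *Theorem 5.1* with $q=\lfloor\sqrt{n/(5K)}\rfloor$. If $q<2$, the bound follows from $g\ge g_K$. ■

**Remark 5.6** The construction lists $\nu2^q$ rows. Exponential growth in a power of $q$ is unavoidable, since $g(A)\le1+\ln m$ for every matrix with $m$ rows [3].

**Remark 5.7** Two questions remain open here. The first is the correct exponent in *Corollary 5.5*. The second is whether $g_3$ must be close to 1 when $g_1$ is close to 1. *Theorem 4.2* does not decide this, because its large gap is attained on costs of many different magnitudes.
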